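\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}[section]
\newtheorem*{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vv}{\boldsymbol{v}}

\title{Unavoidable Bundles and Truthful Maximin Shares\\ Under Leveled Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study truthful mechanisms without payments that allocate all of $m$ indivisible goods to $n$ agents with \emph{leveled} valuations, under which more goods are always better. Let $k=\lfloor m/n\rfloor$. When $n$ divides $m$, serial dictatorship with equal quotas leaves its last agent no choice. We ask whether another truthful mechanism can give every agent $k$ goods and spare her the one such bundle that she likes least. The answer is negative for every $n$, with no assumption of efficiency, non-bossiness, or neutrality. It follows from a general theorem: on connected domains of strict preferences, some agent has a bundle that none of her reports can rule out. We then determine the optimal truthful approximation of the maximin share (MMS) for XOS, subadditive, and general leveled valuations, for all $n$ and $m$. For submodular leveled valuations we determine it exactly when $n$ divides $m$, and up to an additive $O(1/k^2)$ otherwise. Its worst case over $m$ is $1/2$ for every $n\ge2$, although $2/3$-MMS allocations exist. For additive leveled valuations we improve the truthful guarantee from $\frac{k}{k+1}$ to $\frac{2k-1}{2k}$, provided that $k\ge2$ and either $n\nmid m$ or $k\le n$. When $n\mid m$ and $2\le k\le n$, allowing arbitrarily small departures from additivity makes any improvement on $\frac{k}{k+1}$ impossible.
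\end{abstract}

\section{Introduction}

A fairness guarantee for indivisible goods is stated in terms of the agents' valuations, and these are usually private. It is therefore important to know which guarantees survive when the allocation rule must be truthful and cannot use money. The standard share-based benchmark is the \emph{maximin share} (MMS) of \citet{Budish}: the value that an agent secures by dividing the goods into $n$ bundles and taking the worst one.

A valuation is \emph{leveled} if it ranks bundles first by their size; bundles of the same size may be ranked in any way. \citet{CC} showed that truthfulness and fairness are compatible in this class. Their mechanism is a serial dictatorship with nearly equal quotas. It is truthful and envy-free up to any good (EFX), and it is $1/2$-MMS if the valuations are also subadditive.

When $m=kn$, the last agent of this mechanism receives whichever $k$ goods are left, and they may form her least favourite bundle of that size. In this work we ask whether someone must be in this position.
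\begin{quote}
\emph{Is there a truthful mechanism that gives every agent $k$ goods and never gives anyone her least favourite set of $k$ goods?}
\end{quote}
For $n,k\ge2$ this is a very weak demand. A uniformly random division into bundles of size $k$ violates it with probability at most $n/\binom{m}{k}<1$, so any obstacle must come from incentives. For two agents, a negative answer can be read off the theorem of \citet{Gibbard73} and \citet{Satterthwaite}. With more agents, a report may rearrange the bundles of the others without changing the reporter's own, and the identity of the agent who is served last may depend on the whole profile. We know of no characterization that covers such mechanisms.

\subsection{Our Contributions}

Throughout, mechanisms allocate all the goods, $n\ge2$, and $m=kn+r$ with $0\le r<n$.

\paragraph{Unavoidable bundles.} A bundle is \emph{unavoidable} for an agent if, whatever she reports, some reports of the others give it to her. Our main result (Theorem~\ref{thm:main}) is that every truthful mechanism has an agent with an unavoidable bundle, provided that each agent's possible preferences are strict and are connected by exchanges of consecutive bundles. The theorem holds for any number of agents and needs no further axiom. It also covers randomized mechanisms that are truthful in the sense of stochastic dominance. The proof averages the identity ``all goods are allocated'' over profiles, using weights that may be negative. For leveled valuations the theorem answers our question in the negative (Theorem~\ref{thm:last}). We also give a consequence for submodular valuations that need not be leveled (Corollary~\ref{cor:beyond}).

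\paragraph{(Approximate) MMS.} \citet{CC} close by asking whether non-dictatorial mechanisms have better approximation guarantees. In Section~\ref{sec:mms} we show that, for XOS, subadditive, and general leveled valuations, their mechanism has the optimal MMS ratio for every $n$ and $m$. For submodular leveled valuations it is optimal when $r=0$, and within $O(1/k^2)$ of optimal otherwise; we do not close this last gap. When $r=0$ and $k\ge2$, the optimal ratio for submodular and XOS leveled valuations is $\frac{k-1}{k}$, which is attained even by a fixed allocation that ignores the reports. In particular, the $2/3$-MMS allocations that \citet{CC} construct for submodular leveled valuations cannot be obtained truthfully, for any $n$.

\paragraph{Additive valuations.} For additive leveled valuations the answer changes. In Section~\ref{sec:additive} we give a truthful $\frac{2k-1}{2k}$-MMS mechanism for $k\ge2$, under the assumption that $r\ge1$ or $k\le n$. It improves on the ratio $\frac{k}{k+1}$ of \citet{AKM}, though we guarantee EFX only when $r=0$. If $r=0$ and $2\le k\le n$, the improvement depends on exact additivity: once valuations within a factor $1-\epsilon$ of additive are allowed, no truthful mechanism beats $\frac{k}{k+1}$.

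\subsection{Related Work}

\textbf{Leveled Preferences.} The closest work is that of \citet{CC}. Besides the results above, they show that exact MMS is attainable when $m<2n$. For $m=2n$ they adapt a construction of \citet{Ghodsi} to rule out any approximation under general leveled valuations, and anything above $1/2$ under subadditive ones. They also state the bound $1/2$ for XOS valuations. These upper bounds do not involve incentives, and our proofs do not rely on them. \citet{AKM} prove that the same serial dictatorship is $\frac{k}{k+1}$-MMS for additive leveled valuations.

\textbf{Truthfulness.} \citet{Papai} characterizes the truthful, non-bossy, Pareto optimal, and neutral mechanisms for leveled preferences as serial dictatorships with quotas. \citet{BM} remove Pareto optimality on permutation-closed domains that contain the lexicographic preferences, but keep non-bossiness and neutrality. They ask for fairness impossibilities with more than two agents that dispense with one of these two assumptions. Ours dispense with both, though they do not apply to purely additive valuations. \citet{ABCM} characterize all truthful mechanisms for two additive agents. For truthfulness in expectation, which is weaker than the randomized notion used here, see \citet{BFM} and \citet{MTW}. In exchange economies with divisible goods, truthfulness is known to force extreme outcomes when it is combined with efficiency \citep{Momi}.

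\textbf{Techniques.} Our main theorem resembles a result on mechanisms with money: a deterministic, truthful, neutral, and budget-balanced mechanism must ignore some agent \citep{NS}. Signed sums over a product set of profiles are a classical tool against budget balance \citep{Walker}. In our proof, completeness of the allocation takes the place of budget balance. Signed weights on rankings also appear in choice theory \citep{DY}. The local effect of exchanging two consecutive alternatives goes back to \citet{Gibbard77}, and connected domains are studied by \citet{Sato}. Running separate dictatorships on fixed blocks of goods, as we do in Section~\ref{sec:additive}, is a known idea \citep{ABCM,Caspari,CY}; our contribution there is the MMS guarantee.

\section{Model and Preliminaries}

\textbf{Model.} The agents are $N=\{1,\dots,n\}$, $n\ge2$, and the goods are $M=\{1,\dots,m\}$, $m\ge1$. We write
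\[
m=kn+r,\qquad 0\le r<n,\qquad t=n-r.
\]
An allocation is an ordered partition $(A_1,\dots,A_n)$ of $M$, possibly with empty parts. A \emph{$k$-bundle} is a set of exactly $k$ goods. We abbreviate $T\cup\{g\}$ and $T\setminus\{g\}$ to $T+g$ and $T-g$.

\textbf{Classes of valuation functions.} A valuation is a monotone function $v:2^M\to\R_{\ge0}$ with $v(\emptyset)=0$.

\begin{definition}
A valuation $v$ is \emph{leveled} if $|S|>|T|$ implies $v(S)>v(T)$, and \emph{weakly leveled} if $|S|>|T|$ implies $v(S)\ge v(T)$.
\end{definition}

We use the usual increasing chain of classes. A valuation $v$ is
\begin{itemize}
\item \emph{additive} if $v(T)=\sum_{g\in T}v(g)$ for all $T$;
\item \emph{submodular} if $v(T+x)+v(T+y)\ge v(T)+v(T+x+y)$ for all $T$ and distinct $x,y\notin T$;
\item \emph{XOS} if it is the maximum of finitely many additive valuations;
\item \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$.
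\end{itemize}
If $f$ is weakly leveled and $\eta>0$, then $T\mapsto f(T)+\eta|T|$ is leveled and lies in each of these classes that contains $f$.

\textbf{Fairness.} The maximin share $\mu(v)$ is the maximum of $\min_j v(A_j)$ over all allocations. An allocation is \emph{$\alpha$-MMS} if $v_i(A_i)\ge\alpha\mu(v_i)$ for all $i$. It is \emph{EFX} if $v_i(A_i)\ge v_i(A_j-g)$ for all $i,j$ and $g\in A_j$.

If $v$ is leveled, every part of an optimal partition has at least $k$ goods, so at least $t$ parts have exactly $k$. Conversely, any $t$ disjoint $k$-bundles can be completed to a partition by $r$ bundles of size $k+1$. Hence
\begin{equation}\label{eq:mms}
\mu(v)=\max\Big\{\min_{j\le t}v(B_j): B_1,\dots,B_t\text{ are pairwise disjoint $k$-bundles}\Big\}.
\end{equation}
In particular, every bundle with more than $k$ goods is worth more than $\mu(v)$.

\textbf{Mechanisms and Truthfulness.} Agent $i$ reports a valuation from a nonempty domain $D_i$. A mechanism $\X$ maps each profile $\vv\in D_1\times\dots\times D_n$ to an allocation, possibly at random, and $\X_i(\vv)$ is the bundle of agent $i$. It is a mechanism \emph{on} a class $\C$ if every $D_i$ equals $\C$. It is $\alpha$-MMS if every allocation that it returns with positive probability is $\alpha$-MMS. An \emph{upper set} of $v$ is a family of the form $\{T\subseteq M:v(T)\ge\theta\}$ with $\theta\in\R$.

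\begin{definition}
A mechanism is \emph{SD-truthful} if, for every agent $i$, all $u,u'\in D_i$, all reports $z$ of the other agents, and every upper set $\mathcal U$ of $u$,
\[
\Pr[\X_i(u,z)\in\mathcal U]\ge\Pr[\X_i(u',z)\in\mathcal U].
\]
It is \emph{truthful} if it is also deterministic; the condition then reads $u(\X_i(u,z))\ge u(\X_i(u',z))$.
\end{definition}

\begin{lemma}\label{lem:upper}
Let $\X$ be SD-truthful and fix the reports $z$ of all agents but $i$. If $\mathcal U$ is an upper set of both $u,u'\in D_i$, then $\Pr[\X_i(u,z)\in\mathcal U]=\Pr[\X_i(u',z)\in\mathcal U]$. In particular, all leveled reports give the same distribution of $|\X_i|$.
\end{lemma}

\begin{proof}
Apply the definition in both directions. Each family $\{T:|T|\ge s\}$ is an upper set of every leveled valuation.
\end{proof}

We write SDQ for the serial dictatorship with quotas of \citet{CC}. Agents $1,\dots,t$ in turn take a favourite set of $k$ remaining goods, and then agents $t+1,\dots,n$ in turn take a favourite set of $k+1$. Ties are broken by a fixed order. An agent's options do not depend on her report, so SDQ is truthful.

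\section{Unavoidable Bundles}\label{sec:unavoidable}

In this section we prove the main theorem and apply it to leveled valuations. A valuation is \emph{strict} if distinct bundles have distinct values; it then induces a ranking of $2^M$. Two strict valuations are \emph{adjacent} if their rankings are equal or differ by exchanging two consecutive bundles. A domain of strict valuations is \emph{connected} if its adjacency graph is connected.

\begin{definition}
A bundle $S$ is \emph{unavoidable} for agent $i$ if for every $u\in D_i$ there are reports $z$ of the other agents with $\Pr[\X_i(u,z)=S]>0$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $D_1,\dots,D_n$ be connected domains of strict valuations. In every SD-truthful mechanism that allocates all the goods, some agent has an unavoidable bundle.
\end{theorem}

\begin{proof}
Let $x_i(\vv)\in\R^{2^M}$ be the distribution of $\X_i(\vv)$, and let $e_S$ be the unit vector of the bundle $S$.

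\begin{claim}\label{cl:local}
Let $u,u'\in D_i$ and fix $z$. If $u$ and $u'$ have the same ranking, then $x_i(u,z)=x_i(u',z)$. If their rankings differ by exchanging consecutive bundles $A$ and $B$, then $x_i(u,z)-x_i(u',z)$ is a multiple of $e_A-e_B$.
\end{claim}

\begin{proof}
Let $C$ be a bundle that is not exchanged. The bundles ranked weakly above $C$ form a common upper set of $u$ and $u'$, and so do the bundles ranked strictly above $C$. By Lemma~\ref{lem:upper}, both reports give $C$ the same probability. The claim follows because both vectors sum to $1$.
\end{proof}

Keep only one valuation of each ranking in every $D_i$. The domains remain connected. By Claim~\ref{cl:local}, a bundle that is unavoidable in the restricted mechanism is unavoidable in the original one. We may therefore assume that the domains are finite.

Give each bundle the weight $w(S)=\sum_{g\in S}2^g$, so that distinct bundles have distinct weights. For each agent $i$ and reports $z$ of the others, define $F_{i,z}\in\R^{D_i}$ by
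\[
F_{i,z}(u)=\langle w,x_i(u,z)\rangle=\mathbb E\big[w(\X_i(u,z))\big].
\]
Since all the goods are allocated,
\begin{equation}\label{eq:balance}
\sum_{i\in N}F_{i,v_{-i}}(v_i)=w(M)\qquad\text{for every profile }\vv.
\end{equation}

\begin{claim}\label{cl:span}
If agent $i$ has no unavoidable bundle, then the constant function $1$ on $D_i$ is not a linear combination of the functions $F_{i,z}$.
\end{claim}

\begin{proof}
Suppose that $\sum_z c_zF_{i,z}=1$, and put $p(u)=\sum_z c_z\,x_i(u,z)$. Then $\langle w,p(u)\rangle=1$ for all $u\in D_i$. Let $u,u'$ differ by exchanging consecutive bundles $A$ and $B$. The pair $A,B$ does not depend on $z$, so Claim~\ref{cl:local} gives $p(u)-p(u')=\beta(e_A-e_B)$ for some real $\beta$. Taking the inner product with $w$ yields $0=\beta\,(w(A)-w(B))$, and thus $\beta=0$. As $D_i$ is connected, $p(u)$ is the same vector $p$ for all $u$.

Now take any bundle $S$. It is not unavoidable, so some report $u$ gives it probability $0$ against every $z$. Hence the $S$-coordinate of $p=p(u)$ vanishes. We get $p=0$, which contradicts $\langle w,p\rangle=1$.
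\end{proof}

Suppose that no agent has an unavoidable bundle. By Claim~\ref{cl:span}, for every $i$ some vector $\lambda_i\in\R^{D_i}$ is orthogonal to all the $F_{i,z}$ but not to $1$. After scaling,
\[
\sum_{u\in D_i}\lambda_i(u)=1\qquad\text{and}\qquad\sum_{u\in D_i}\lambda_i(u)F_{i,z}(u)=0\quad\text{for all }z.
\]
Multiply \eqref{eq:balance} by $\prod_j\lambda_j(v_j)$ and sum over all profiles. The right-hand side becomes $w(M)>0$. The left-hand side becomes
\[
\sum_{i\in N}\ \sum_{z}\ \prod_{j\ne i}\lambda_j(z_j)\sum_{u\in D_i}\lambda_i(u)F_{i,z}(u)=0,
\]
a contradiction.
\end{proof}

\begin{remark}
Neither hypothesis can be dropped. If $m=kn+1$, $k\ge1$, and one good may be discarded, then a serial dictatorship with all quotas equal to $k$ never gives an agent with a strict valuation her worst $k$-bundle. Section~\ref{sec:additive} contains a truthful mechanism that allocates all the goods and has no unavoidable bundle, on a domain that is not connected.
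\end{remark}

The following standard observation supplies the connected domains that we need.

\begin{lemma}\label{lem:connected}
A domain of strict valuations is connected if its rankings are exactly the linear extensions of some partial order on $2^M$.
\end{lemma}

\begin{proof}
Given two distinct linear extensions, some two bundles are consecutive in the first and reversed in the second. They are incomparable, so exchanging them in the first gives a linear extension that disagrees with the second on one pair fewer.
\end{proof}

\subsection{Leveled Valuations}

Call a class of leveled valuations \emph{rich} if its strict members induce every ranking of $2^M$ that puts larger bundles above smaller ones. Very small classes can be rich. For $\epsilon\in(0,1)$, let $\mathcal A_\epsilon$ consist of the submodular leveled valuations $v$ such that $(1-\epsilon)a\le v\le a$ for some additive leveled valuation $a$.

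\begin{lemma}\label{lem:rich}
The class $\mathcal A_\epsilon$ is rich. Hence so are the classes of submodular, XOS, subadditive, and general leveled valuations.
\end{lemma}

\begin{proof}
Fix a ranking that puts larger bundles above smaller ones, and let $\mathrm{rk}(T)<2^m$ be the number of bundles below $T$. Put $\delta=\epsilon/(2m)$ and
\[
v(T)=|T|-\delta|T|^2+\delta2^{-m}\mathrm{rk}(T).
\]
The function $s-\delta s^2$ increases on $\{0,\dots,m\}$, so $v$ induces the given ranking. Also $(1-\epsilon)|T|\le v(T)\le|T|$. In the expression $v(T+x)+v(T+y)-v(T)-v(T+x+y)$, the quadratic term contributes $2\delta$ and the rank term contributes at least $-2\delta$. Thus $v$ is submodular.
\end{proof}

We can now answer the question of the introduction.

\begin{theorem}\label{thm:last}
Let $\X$ be an SD-truthful mechanism on a rich class $\C$ of leveled valuations.
\begin{enumerate}
\item[(a)] If $\X$ is deterministic, there are an agent $i$ and reports $z$ of the others such that $\X_i(v,z)$ is the same bundle for all $v\in\C$.
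\item[(b)] If $m=kn$, there are an agent $i$, reports $z$ of the others, and a $k$-bundle $S$ such that
\[
\Pr\big[v(\X_i(v,z))\le v(S)\big]>0
\]
for every $v\in\C$ whose unique least valuable $k$-bundle is $S$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:connected}, the strict members of $\C$ form a connected domain $D$. Apply Theorem~\ref{thm:main} to the restriction of $\X$ to $D$, and let $S_0$ be unavoidable for agent $i_0$. Choose $u_0\in D$ that ranks $S_0$ last among the bundles of its size. Choose reports $z_0$ from $D$ with $\Pr[\X_{i_0}(u_0,z_0)=S_0]>0$.

(a) Let $v\in\C$. By Lemma~\ref{lem:upper}, the bundle $\X_{i_0}(v,z_0)$ has size $|S_0|$. By truthfulness, $u_0$ does not prefer it to $S_0$. So it equals $S_0$.

(b) For a $k$-bundle $S$, let $\mathcal L_S=\{S\}\cup\{T:|T|<k\}$. At the profile $(u_0,z_0)$, some agent $i$ receives a member of $\mathcal L_S$ with positive probability, where $S$ is her worst $k$-bundle. Indeed, if $|S_0|=k$ we take $i=i_0$. Otherwise, every allocation that contains $S_0$ has a part with fewer than $k$ goods. Let $z$ be the reports of the agents other than $i$ at this profile. The complement of $\mathcal L_S$ is an upper set of every $v\in\C$ whose unique worst $k$-bundle is $S$. By Lemma~\ref{lem:upper}, $\Pr[\X_i(v,z)\in\mathcal L_S]>0$ for all such $v$.
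\end{proof}

\subsection{Beyond Leveled Valuations}

Theorem~\ref{thm:main} does not need the valuations to be leveled. For instance, it shows that for submodular agents any positive MMS ratio forces a truthful mechanism to be extremely unbalanced at some profile.

\begin{corollary}\label{cor:beyond}
Let $\X$ be a truthful mechanism on the class of all submodular valuations that is $\alpha$-MMS for some $\alpha>0$. Then, at some profile of strict valuations, one agent receives at least $m-n+1$ goods.
\end{corollary}

\begin{proof}
Every linear extension of the inclusion order is induced by a submodular valuation, a known fact \citep[see][]{Akrami}. Explicitly, $v(T)=1-2^{-\mathrm{rk}(T)}$ works, because $2^{-\mathrm{rk}(T+x)}+2^{-\mathrm{rk}(T+y)}\le2^{-\mathrm{rk}(T)}$. So the strict submodular valuations form a connected domain, on which some bundle $S$ is unavoidable for some agent $i$.

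Let $u$ be a member of this domain that ranks the subsets of $S$ below all other bundles. Choose strict reports $z$ with $\X_i(u,z)=S$. By truthfulness, every report of agent $i$ against $z$ yields a subset of $S$. With the valuation $v(T)=|T\setminus S|$ she therefore gets value $0$. Hence $\mu(v)=0$, which means that $|M\setminus S|\le n-1$.
\end{proof}

\section{Maximin Share (MMS)}\label{sec:mms}

For a class $\C$, let $\rho_\C(n,m)$ be the supremum of the $\alpha\in[0,1]$ for which there is a truthful $\alpha$-MMS mechanism on $\C$. Two cases are immediate for all leveled valuations. If $m<2n$, then SDQ is exactly MMS \citep[proof of Proposition~3.1]{CC}. If $r=n-1$, the only agent with $k$ goods gets her best $k$-bundle, so SDQ is exactly MMS by \eqref{eq:mms}. The next theorem treats all other $n$ and $m$; see Table~\ref{tab:results}.

\begin{theorem}\label{thm:ratios}
Let $k\ge2$ and $0\le r\le n-2$.
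\begin{enumerate}
\item[(a)] For general leveled valuations $\rho=0$, and for subadditive leveled valuations $\rho=\frac12$.
\item[(b)] If $r=0$, then $\rho=\frac{k-1}{k}$ for both submodular leveled and XOS leveled valuations.
\item[(c)] If $r\ge1$, then $\rho=\frac{k}{k+1}$ for XOS leveled valuations, and
\[
\frac{k}{k+1}\le\rho\le\frac{k}{k+1}+\frac{4}{(k+1)(k+3)}
\]
for submodular leveled valuations.
\end{enumerate}
SDQ attains all the lower bounds. The upper bounds also hold for SD-truthful randomized mechanisms.
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lcc}
\toprule
Leveled class & $r=0$ & $1\le r\le n-2$\\
\midrule
Additive & $\ge\frac{2k-1}{2k}$ if $k\le n$ & $\ge\frac{2k-1}{2k}$\\
Submodular & $\frac{k-1}{k}$ & $\frac{k}{k+1}+O(1/k^2)$\\
XOS & $\frac{k-1}{k}$ & $\frac{k}{k+1}$\\
Subadditive & $\frac12$ & $\frac12$\\
General & $0$ & $0$\\
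\bottomrule
\end{tabular}
\caption{The best MMS ratio of a truthful mechanism for $m=kn+r$ and $k\ge2$. The first row is Theorem~\ref{thm:additive}. The subadditive lower bound, and the last two rows for $m=2n$, are due to \citet{CC}.}
\label{tab:results}
\end{table}

The theorem is the combination of Propositions~\ref{prop:lower}, \ref{prop:divisible}, and~\ref{prop:remainder}.

\subsection{Lower Bounds}

\begin{proposition}\label{prop:lower}
Let $k\ge2$. SDQ is $\frac12$-MMS for subadditive leveled valuations. For XOS leveled valuations it is $\frac{k-1}{k}$-MMS, and it is $\frac{k}{k+1}$-MMS if $r\ge1$.
\end{proposition}

\begin{proof}
We only need to consider an agent with valuation $v$ who receives a $k$-bundle $A$. If $v$ is subadditive and $g\notin A$, then $\mu(v)<v(A+g)\le v(A)+v(g)\le2v(A)$, as shown by \citet{CC}.

Let $v$ be XOS. Every nonempty $T$ contains a good $g$ with $v(T-g)\ge(1-1/|T|)\,v(T)$: take a least valuable good under an additive function that attains $v(T)$. Applying this to a $k$-bundle $T$ of value $\mu(v)$ gives $v(A)>v(T-g)\ge\frac{k-1}{k}\mu(v)$. If $r\ge1$, some set $T$ of $k+1$ goods is available when the agent picks. Then $v(A)\ge\frac{k}{k+1}v(T)>\frac{k}{k+1}\mu(v)$.
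\end{proof}

The bounds $\frac12$ and $\frac{k-1}{k}$ hold for every $k$-bundle $A$. When $r=0$, they are therefore also attained by any fixed allocation into $k$-bundles.

\subsection{Upper Bound When $n$ Divides $m$}

\begin{proposition}\label{prop:divisible}
Let $m=kn$ with $k\ge2$. No SD-truthful mechanism on submodular leveled valuations is $\alpha$-MMS for any $\alpha>\frac{k-1}{k}$.
\end{proposition}

\begin{proof}
Take $i$, $z$, and $S$ from Theorem~\ref{thm:last}(b). Define $f(S)=k-1$, and $f(T)=\min\{|T|,k\}$ for $T\ne S$. This function is weakly leveled. The marginal value of $x\notin T$ at $T$ is $0$ if $T+x=S$, or if $|T|\ge k$ and $T\ne S$. Otherwise it is $1$. A zero marginal remains zero as $T$ grows, so $f$ is submodular.

Let $v(T)=f(T)+\eta|T|$. Its unique worst $k$-bundle is $S$, so with positive probability agent $i$ gets value at most $k-1+\eta k$ at the profile $(v,z)$. Since $n,k\ge2$, some partition of $M$ into $k$-bundles does not use $S$. Hence $\mu(v)\ge k$. Letting $\eta\to0$ completes the proof.
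\end{proof}

The same bound holds for XOS leveled valuations, since a mechanism on a larger class can be restricted to a smaller one.

\subsection{Upper Bounds for Arbitrary Remainders}

When $r\ge1$, an allocation rule can try to resolve a conflict by giving one of the conflicting agents an extra good. Truthfulness limits this, because no agent can influence the size of her own bundle. We combine this observation with two cyclically shifted partitions, as used by \citet{Ghodsi} and \citet{CC}.

Assume that $k\ge2$ and $t\ge2$. Fix a family $P=\{P_1,\dots,P_t\}$ of disjoint $k$-bundles. Split each $P_j$ into $P_j'$ and $P_j''$ of sizes $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$. Put $Q_j=P_j'\cup P_{j+1}''$, with indices modulo $t$. Then $Q=\{Q_1,\dots,Q_t\}$ is also a family of disjoint $k$-bundles. Let $\ell=\lfloor(k+2)/4\rfloor$, so that
\begin{equation}\label{eq:ell}
\ell\ge1,\qquad 2(\ell-1)<\lfloor k/2\rfloor,\qquad \ell+1\ge(k+3)/4.
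\end{equation}
A bundle $T$ is \emph{poor for $P$} if $|T|<k$, or if $|T|=k$ and $|P_j\setminus T|\ge\ell$ for all $j$. Poor bundles for $Q$ are defined in the same way.

\begin{lemma}\label{lem:poor}
Let $\X$ be SD-truthful on a class that contains leveled valuations $v^P$ and $v^Q$. At some profile, with positive probability, either an agent with valuation $v^P$ gets a bundle that is poor for $P$, or an agent with valuation $v^Q$ gets a bundle that is poor for $Q$.
\end{lemma}

\begin{proof}
When everyone reports $v^P$, some agent $i$ gets at most $k$ goods with positive probability. By Lemma~\ref{lem:upper}, this remains true after she alone switches to $v^Q$. Fix such an outcome at the new profile, and suppose that no bundle is poor for its owner's family.

Everyone then has at least $k$ goods, so agent $i$ and at least $t-1$ others have exactly $k$. Each of these others holds all but at most $\ell-1$ goods of some $P_j$. By \eqref{eq:ell}, no two of them do so for the same $P_j$, so all but at most one of the sets $P_j$ are held in this way.

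Agent $i$ holds all but at most $\ell-1$ goods of some $Q_j$. At least one of $P_j$ and $P_{j+1}$, say $P_h$, is held by another agent. The set $Q_j\cap P_h$ has at least $\lfloor k/2\rfloor>2(\ell-1)$ goods, so these two agents share a good. This is a contradiction.
\end{proof}

For submodular valuations we need a function whose value falls quickly as a $k$-bundle moves away from the sets $P_j$. For $0\le q\le k$ put
\[
\psi(q)=\frac{q}{k(k+1-q)},\qquad\Psi(T)=\sum_{j=1}^t\psi(|T\cap P_j|),
\]
and define
\begin{equation}\label{eq:sub}
f(T)=\begin{cases}|T|+(k+1-|T|)\,\Psi(T)&\text{if }|T|\le k+1,\\ k+1&\text{otherwise.}\end{cases}
\end{equation}

\begin{lemma}\label{lem:sub}
The function \eqref{eq:sub} is weakly leveled and submodular. It satisfies $f(P_j)=k+1$ for all $j$, and $f(T)\le k+\frac{4}{k+3}$ whenever $T$ is poor for $P$.
\end{lemma}

\begin{proof}
Let $s=|T|\le k$. Each $|T\cap P_j|$ is at most $s$, and so is their sum. Hence $\Psi(T)\le\frac{s}{k(k+1-s)}$, and $s\le f(T)\le s+s/k\le s+1$. Larger bundles have value $k+1$, so $f$ is weakly leveled. We have $f(P_j)=k+1$ because $\psi(k)=1$. If $|T|<k$, then $f(T)\le k$. If $T$ is a poor $k$-bundle, then each $|T\cap P_j|$ is at most $k-\ell$, and so $\Psi(T)\le\frac1{\ell+1}\le\frac4{k+3}$.

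It remains to prove submodularity. Take distinct $x,y\notin T$. If $|T|\ge k$, the sets $T+x$, $T+y$, and $T+x+y$ all have the maximum value $k+1$, and the inequality holds. Suppose that $c=k-|T|\ge1$. Put
\[
\Delta_x=\Psi(T+x)-\Psi(T),\qquad \Delta_y=\Psi(T+y)-\Psi(T),\qquad \Gamma=\Psi(T+x+y)-\Psi(T)-\Delta_x-\Delta_y.
\]
Both $\Delta_x$ and $\Delta_y$ are nonnegative, and \eqref{eq:sub} gives
\[
f(T+x)+f(T+y)-f(T)-f(T+x+y)=\Delta_x+\Delta_y-(c-1)\Gamma.
\]
We have $\Gamma=0$ unless $x$ and $y$ lie in the same $P_j$. In that case let $b=|P_j\setminus T|$, so that $b\ge2$ and $b\ge c$. From $\psi(q)=\frac{k+1}{k}\cdot\frac1{k+1-q}-\frac1k$ we obtain
\[
\Delta_x=\Delta_y=\frac{k+1}{k}\cdot\frac1{b(b+1)},\qquad\Gamma=\frac{k+1}{k}\cdot\frac2{(b-1)b(b+1)}.
\]
Therefore $(c-1)\Gamma\le(b-1)\Gamma=\Delta_x+\Delta_y$.
\end{proof}

\begin{proposition}\label{prop:remainder}
Let $k\ge2$ and $0\le r\le n-2$. The MMS ratio of an SD-truthful mechanism is at most $0$, $\frac12$, $\frac{k}{k+1}$, and $\frac{k}{k+1}+\frac{4}{(k+1)(k+3)}$ on general, subadditive, XOS, and submodular leveled valuations, respectively.
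\end{proposition}

\begin{proof}
In each class we give a weakly leveled function $f$ that takes a common value $H$ on $P_1,\dots,P_t$ and is at most $L$ on the bundles that are poor for $P$. Note that a poor bundle has at most $k$ goods and is not a member of $P$.
\begin{itemize}
\item \emph{General.} Let $f(T)=1$ if $|T|>k$ or $T\in P$, and $f(T)=0$ otherwise. Here $H=1$ and $L=0$.
\item \emph{Subadditive.} Let $f(T)=2$ if $|T|>k$ or $T\in P$, and $f(T)=1$ for every other nonempty $T$. Here $H=2$ and $L=1$.
\item \emph{XOS.} Let
\[
f(T)=\max\Big\{\frac{\min\{|T|,k+1\}}{k+1},\ \max_j\frac{|T\cap P_j|}{k}\Big\},
\]
a maximum of XOS functions. For $|T|=s\le k$ we have $\frac s{k+1}\le f(T)\le\frac sk\le\frac{s+1}{k+1}$, and larger bundles have value $1$. So $f$ is weakly leveled. Here $H=1$ and $L=\frac{k}{k+1}$, since $\frac{k-1}{k}\le\frac{k}{k+1}$.
\item \emph{Submodular.} Use Lemma~\ref{lem:sub}, with $H=k+1$ and $L=k+\frac4{k+3}$.
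\end{itemize}
Let $v^P(T)=f(T)+\eta|T|$, and define $v^Q$ in the same way from $Q$. By \eqref{eq:mms}, both valuations have maximin share at least $H$. By Lemma~\ref{lem:poor}, at some profile an agent with one of these valuations gets value at most $L+\eta k$ with positive probability. Letting $\eta\to0$ bounds the ratio by $L/H$.
\end{proof}

\section{Additive Leveled Valuations}\label{sec:additive}

An additive agent who reverses her order of two goods reverses many pairs of bundles at once. Theorem~\ref{thm:main} therefore does not apply to the additive leveled domain, and we can give every agent a choice at every profile.

\textbf{Description of the algorithm.} We fix $k$ blocks of $n$ goods each and run a serial dictatorship in each block. The picking orders are chosen so that an agent who receives only $k$ goods is last in at most one block.

\begin{algorithm}[H]
\caption{Picking in blocks}\label{alg:blocks}
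\textbf{Input}: Additive leveled valuations, $m=kn+r$, with $r\ge1$ or $k\le n$\\
\textbf{Output}: An allocation into bundles of size $k$ or $k+1$
\begin{algorithmic}[1]
\STATE Fix disjoint blocks $M_1,\dots,M_k$ of $n$ goods each, independently of the reports
\STATE Give the other $r$ goods to agents $t+1,\dots,n$, one each, in a fixed way
\FOR{$b=1,\dots,k$}
\STATE Fix an order of the agents that ends with agent $n$ if $r\ge1$, and with agent $b$ if $r=0$
\STATE In this order, give each agent her favourite remaining good of $M_b$, breaking ties by index
\ENDFOR
\STATE \textbf{return} the allocation
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:additive}
Let $k\ge2$, and suppose that $r\ge1$ or $k\le n$. There is a truthful $\frac{2k-1}{2k}$-MMS mechanism on additive leveled valuations. If $r=0$, it is also EFX.
\end{theorem}

\begin{proof}
If $t=1$, SDQ is exactly MMS. Let $t\ge2$ and use Algorithm~\ref{alg:blocks}. The goods offered to an agent in each block do not depend on her report. She gets a best one in each block, so by additivity the mechanism is truthful. If $r=0$, all bundles have the same size, and the allocation is EFX because the valuations are leveled.

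Agents with $k+1$ goods exceed their maximin share. Consider an agent with valuation $v$ who gets a $k$-bundle $A$, and write $\mu=\mu(v)$. Let $h=\lceil m/2\rceil$, and scale $v$ so that her $h$-th most valuable good has value $1$. The \emph{surplus} of a good $g$ is $\max\{v(g)-1,0\}$, and its \emph{shortfall} is $\max\{1-v(g),0\}$. Let $p$ and $q$ be the total surplus and total shortfall of $M$. The best $h-1$ goods are worth $h-1+p$, and the worst $h$ goods are worth $h-q$. Since $v$ is leveled,
\begin{equation}\label{eq:pq}
p+q<1.
\end{equation}

Let $d$ be the shortfall of the good that she receives as last picker, with $d=0$ if she is never last. Let $e$ be the total shortfall of her other goods, and put $s=d+e$. In each block where she is not last, she leaves behind a good whose shortfall is at least that of the good she takes. Hence
\begin{equation}\label{eq:de}
q\ge d+2e\qquad\text{and}\qquad v(A)\ge k-s.
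\end{equation}

\textbf{Case 1: $s\le1/2$.} We claim that $\mu\le k-s+\frac12$. If $r\ge1$, then $d=0$, so $p<1-2s$ by \eqref{eq:pq} and \eqref{eq:de}. Of two disjoint $k$-bundles, one has surplus at most $p/2$. As $t\ge2$, \eqref{eq:mms} gives $\mu\le k+p/2$, and the claim follows. If $r=0$, then $p-q<1-2q\le1-2s$. Since $1-2s\ge0$ and $n\ge2$,
\[
\mu\le\frac{v(M)}n=k+\frac{p-q}n\le k+\frac{1-2s}2.
\]
In both situations,
\[
\frac{v(A)}{\mu}\ge\frac{k-s}{k-s+1/2}\ge\frac{k-1/2}{k}.
\]

\textbf{Case 2: $s>1/2$.} Since $d+2e<1$, we have $d>0$ and $s<1$. The agent is thus last in some block, so $r=0$. Her MMS partition consists of $k$-bundles, and one of them contains the good of shortfall $d$. By \eqref{eq:pq} and \eqref{eq:de},
\[
\mu\le k-d+p\le k+1-2s.
\]
The function $\frac{k-s}{k+1-2s}$ is increasing on $[\frac12,1]$, because its derivative has the sign of $k-1$. Its value at $s=\frac12$ is $\frac{2k-1}{2k}$, which completes the proof.
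\end{proof}

For $r=0$ and $2\le k\le n$, Algorithm~\ref{alg:blocks} has no unavoidable bundle, even on strict additive leveled valuations. Every agent has a block in which she is not last, and she never receives the good that she ranks lowest there. The next proposition shows that the improved ratio requires exact additivity.

\begin{proposition}\label{prop:fragile}
Let $m=kn$ with $2\le k\le n$, and let $\epsilon\in(0,1)$. No SD-truthful mechanism on $\mathcal A_\epsilon$ is $\alpha$-MMS for any $\alpha>\frac{k}{k+1}$.
\end{proposition}

\begin{proof}
The class $\mathcal A_\epsilon$ is rich by Lemma~\ref{lem:rich}. Take $i$, $z$, and $S$ from Theorem~\ref{thm:last}(b). For $0<\eta<1/k$, let $v$ be additive, with value $1-\frac1k+\eta$ for each good of $S$ and value $1$ for every other good. Every $T$ satisfies $|T|-1<v(T)\le|T|$, so $v$ is leveled and belongs to $\mathcal A_\epsilon$. Its unique worst $k$-bundle is $S$. Thus agent $i$ gets value at most $k-1+k\eta$ with positive probability.

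Since $k\le n$, there is a partition into $k$-bundles that puts the goods of $S$ in different parts. So $\mu(v)\ge k-\frac1k$. Letting $\eta\to0$ bounds the ratio by $\frac{k-1}{k-1/k}=\frac{k}{k+1}$.
\end{proof}

\section{Conclusion and Discussion}

On rich classes of leveled valuations, every truthful mechanism that allocates all the goods sometimes leaves an agent without a choice. When $n$ divides $m$, this fact determines the optimal truthful MMS ratio for submodular and XOS leveled valuations. For additive leveled valuations, picking mechanisms can do better, as \citet{CC} suspected.

Three questions remain open. For submodular leveled valuations with $1\le r\le n-2$, our bounds differ by $O(1/k^2)$, and we do not know whether $\frac{k}{k+1}$ is the exact answer. For exactly additive leveled valuations we prove no upper bound, and Theorem~\ref{thm:additive} does not cover $r=0$ with $k>n$. Finally, Claim~\ref{cl:local} relies on stochastic dominance, so mechanisms that are only truthful in expectation may escape Theorem~\ref{thm:main}.

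\end{document}
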